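\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\tb}{\bar\theta}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\bf Exact confidence intervals for the causal risk ratio\\ without randomization tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{RH} and \citet{LD} obtain exact confidence intervals for a causal effect on a binary outcome either by a Bonferroni adjustment or by testing many potential tables. Trials with rare outcomes often use a much simpler interval, which transforms the Clopper--Pearson limits for the treated group's share of the events into limits for the risk ratio. Its usual justification is a Poisson model. We prove that randomization alone makes this interval exact for the finite population causal risk ratio, at every confidence level of $95\%$ or more, for all sample sizes and all potential outcomes. The result holds under equal allocation by simple, complete, stratified, permuted block or matched pair randomization. It also holds under simple randomization with any treatment probability, provided that one limit is relaxed when a group has exactly one event. Under complete randomization with unequal groups, we prove only that the error of the relaxed interval is at most twice the nominal level. The proofs are in the Supplementary Material.

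\medskip
\noindent{\bf Keywords}: Clopper--Pearson interval; potential outcome; randomization inference; Stein's method; vaccine efficacy
\end{abstract}

\section{Notation and framework}

We use the notation of \citet{LD}. Each of $n$ units has fixed binary potential outcomes $y_j(1)$ and $y_j(0)$. The potential table consists of the counts $N_{ik}=\#\{j:y_j(1)=i,\ y_j(0)=k\}$. There would be $N_{1+}=N_{11}+N_{10}$ events if every unit were treated, and $N_{+1}=N_{11}+N_{01}$ events if none were. The causal risk ratio is
\[
\RR=N_{1+}/N_{+1}\in[0,\infty],
\]
where we exclude the table with $N_{1+}=N_{+1}=0$. In a vaccine trial, $1-\RR$ is the efficacy among the participants. The average causal effect $\tau=(N_{1+}-N_{+1})/n$ has the same sign as $\RR-1$.

Only the treatment assignment is random, and each unit is treated with probability $\pi\in(0,1)$. We observe $n_{11}$ events under treatment and $n_{01}$ events under control. The treated group's share of the expected events is
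\begin{equation}\label{eq:theta}
\theta=\frac{\pi N_{1+}}{\pi N_{1+}+(1-\pi)N_{+1}},\qquad\text{so that}\qquad
\RR=\frac{1-\pi}{\pi}\,\frac{\theta}{1-\theta}.
\end{equation}
If $n_{11}$ and $n_{01}$ were independent Poisson variables, then $n_{11}$ would be binomial with success probability $\theta$ given their sum \citep{PW}. This suggests the limits of \citet{CP}. The lower limit $\theta_L$ is the $\alpha/2$ quantile of $\mathrm{Beta}(n_{11},n_{01}+1)$, or $0$ if $n_{11}=0$. The upper limit $\theta_U$ is the $1-\alpha/2$ quantile of $\mathrm{Beta}(n_{11}+1,n_{01})$, or $1$ if $n_{01}=0$. Substitution in \eqref{eq:theta} gives the \emph{conditional binomial interval} $[\RR_L,\RR_U]$, a standard tool in vaccine trials \citep{CB}.

Randomization does not supply the model behind this interval. The two counts are dependent, and their conditional distribution may even have the wrong mean. For example, let $N_{10}=N_{01}=1$ and $N_{11}=0$, and assign the units independently. Then $\theta=\pi$, but a lone event falls in the treated group with probability $\pi^2/\{\pi^2+(1-\pi)^2\}$. We show that the interval nevertheless has the right coverage over the whole randomization distribution.

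\section{Confidence intervals under equal allocation}\label{sec:equal}

A \emph{paired design} divides the units into pairs and singletons. Independent fair coins then select the treated member of each pair and the assignment of each singleton. A \emph{mixture of paired designs} first draws the division at random. Such mixtures have $\pi=1/2$ and include simple randomization and matched pairs. They include balanced complete randomization, by drawing a uniformly random pairing. Pairing at random within strata or blocks gives stratified and permuted block randomization with equal allocation. In an incomplete block, a unit whose partner is never enrolled becomes a singleton.

\begin{theorem}\label{thm:equal}
Let $0<\alpha\le0.05$. Under any mixture of paired designs, for every $n$ and every set of potential outcomes,
\[
P(\RR_L>\RR)\le\alpha/2,\qquad P(\RR_U<\RR)\le\alpha/2 .
\]
\end{theorem}

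The treatment may help some units and harm others, the effects may differ across strata, and the outcome need not be rare. The computation consists of two beta quantiles, whatever the numbers of units and strata.

Earlier exact intervals mainly target $\tau$. In balanced completely randomized experiments, \citet{LD} need $O(n^2)$ randomization tests and \citet{ACL} need $O(n\log n)$. \citet{Zhang} needs $O(\log n)$ tests for matched pairs and for simple randomization with $\pi=1/2$, and $O(n^2)$ for other $\pi$. In stratified experiments, the number of tests in \citet{LSS} grows as a product over the strata. Concentration inequalities avoid these searches but are conservative \citep{Sandoval,Freidling}. For the risk ratio, \citet{DD} give randomization-based intervals with a large-sample justification.

The closest result is that of \citet{SDT}. They prove that Fisher's exact test and McNemar's test are valid for the single hypothesis $\tau=0$, and for its one-sided versions, in the corresponding balanced designs. Their proofs use the symmetry of the null distribution. Theorem~\ref{thm:equal} concerns a different classical procedure and covers every value of $\RR$, where the reference distribution is generally asymmetric. In the one-sample problem, the Clopper--Pearson interval remains valid for independent trials with unequal success probabilities \citep{Hoeffding,MT}. That result does not apply here, because the number of trials, $n_{11}+n_{01}$, is random and informative.

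\section{Confidence intervals under unequal allocation}\label{sec:unequal}

Under \emph{simple randomization}, the units are treated independently with probability $\pi$. Define the relaxed limits $\RR_L^*$ and $\RR_U^*$ to equal $\RR_L$ and $\RR_U$, except that $\RR^*_L=0$ when $n_{11}=1$, and $\RR^*_U=\infty$ when $n_{01}=1$.

\begin{theorem}\label{thm:unequal}
Let $0<\alpha\le0.05$. Under simple randomization with any $\pi\in(0,1)$, for every $n$ and every potential table,
\[
P(\RR^*_L>\RR)\le\alpha/2,\qquad P(\RR^*_U<\RR)\le\alpha/2 .
\]
\end{theorem}

These bounds fail without a relaxation. Take $\alpha=0.05$, $\pi=0.0252$, $N_{10}=1$ and $N_{11}=0$, and let $N_{01}\to\infty$. When the unit of type $(1,0)$ is treated, the one-sided binomial $p$-value at the true $\theta$ converges in probability to $1-e^{-\pi}<0.0249$. Hence $P(\RR_L>\RR)\to0.0252$.

The constant $\alpha/2$ cannot be reduced in general. If no unit is affected by the treatment, then the total number of events is fixed and $n_{11}$ is exactly binomial.

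\begin{corollary}\label{cor:cre}
Let $0<\alpha\le0.05$. In a completely randomized experiment with $m$ treated units and $\pi=m/n$, each probability in Theorem~\ref{thm:unequal} is at most $\alpha$.
\end{corollary}

Thus the relaxed interval with nominal level $97.5\%$ has coverage at least $95\%$ in every completely randomized experiment. \citet{SDT} obtain a similar factor of two for testing $\tau=0$. We have not been able to remove this factor when $m\ne n/2$, and we make no claim for $\alpha>0.05$.

\section{Numerical examples}

Table~\ref{tab:ex} gives four examples with $\pi=1/2$. The first uses the event counts of \citet{Polack} as an illustration only. Our results do not address event-driven stopping, adjustment for person-time, or transmission between participants. The other three are the balanced tables in \citet{LD}.

\begin{table}[ht]
\centering
\caption{Conditional binomial $95\%$ intervals for $\RR$.}\label{tab:ex}
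\begin{tabular}{|c|c|c|c|c|}
\hline
$(n_{11},n_{01})$ & $(8,162)$ & $(2,8)$ & $(6,4)$ & $(8,5)$\\
\hline
$[\RR_L,\RR_U]$ & $[0.021,0.10]$ & $[0.026,1.25]$ & $[0.36,7.2]$ & $[0.46,6.2]$\\
\hline
\end{tabular}
\end{table}

Our theorems concern coverage and not length. The interval ignores the units without events, and it can be quite conservative when the outcome is common or $\RR$ is far from one. In the second example, ten of the sixteen units have the event. The interval contains $1$, whereas the interval of \citet{LD} for $n\tau$ is $[-14,-5]$.

\newpage
\begin{center}\bf\LARGE Supplementary material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{table}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetable}{A.\arabic{table}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We use Stein's method with the binomial operator \citep{Stein,Ehm,BHJ}. The method is normally used to bound an approximation error, whereas we need the sign of the error. Section~\ref{sec:identity} writes the error as an average of increments, whose sign is known for monotone functions. The function that represents the binomial test is not monotone, because it decreases in the rejection region. Sections~\ref{sec:tails} and \ref{sec:aux} construct two monotone functions that offset this decrease, except next to the rejection region. Section~\ref{sec:proofs} shows that the discreteness of the test covers what remains.

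It is enough to treat the lower limit, since exchanging the two groups gives the upper limit. If $N_{1+}=0$ or $N_{+1}=0$, then $\RR_L>\RR$ is impossible, so assume that both are positive. Write
\[
X=n_{11},\quad Y=n_{01},\quad \lambda_1=EX,\quad\lambda_0=EY,\quad\lambda=\lambda_1+\lambda_0,\quad\theta=\lambda_1/\lambda,
\]
and $\tb=1-\theta$, $q=1-\pi$, $\eps=\alpha/2\le0.025$. For integers $x,y\ge0$, let
\[
p(x,y)=P\{\mathrm{Bin}(x+y,\theta)\ge x\},\qquad R=\{(x,y):x\ge2,\ p(x,y)\le\eps\}.
\]
Then $\RR_L>\RR$ implies $p(X,Y)\le\eps$, and $\RR_L^*>\RR$ implies $(X,Y)\in R$. A term with a zero coefficient is always taken to be zero.

\section{An identity for the randomization distribution}\label{sec:identity}

For a mixture of paired designs we condition on the division of the units, which leaves $\lambda_1$ and $\lambda_0$ unchanged. Under the designs of both theorems, $(X,Y)$ is then a sum of independent \emph{components} $(X_j,Y_j)$ of the types in Table~\ref{tab:types}. An independently assigned unit with potential outcomes $(1,1)$, $(1,0)$ or $(0,1)$ has type I, II or III, respectively. A pair contributes one of two equally likely vectors in $\{0,1\}^2$. Their coordinatewise minimum is a sum of components of types V and VI, and the remainder is zero or has one of the types I--IV. Types IV--VI occur only when $\pi=1/2$.

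\begin{table}[ht]
\centering
\caption{Types of components.}\label{tab:types}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & I & II & III & IV & V & VI\\
\hline
value with probability $\pi$ & $(1,0)$ & $(1,0)$ & $(0,0)$ & $(1,1)$ & $(1,0)$ & $(0,1)$\\
value with probability $q$ & $(0,1)$ & $(0,0)$ & $(0,1)$ & $(0,0)$ & $(1,0)$ & $(0,1)$\\
\hline
\end{tabular}
\end{table}

For a function $F$ of $(x,y)$, define
\[
SF(x,y)=\tb xF(x-1,y)-\theta yF(x,y-1)
\]
and the six increments
\begin{align*}
\Delta_1F&=x\{F(x,y)-F(x-1,y)\},&\Delta_4F&=y\{F(x,y-1)-F(x,y)\},\\
\Delta_2F&=x\{F(x,y-1)-F(x-1,y-1)\},&\Delta_5F&=y\{F(x-1,y-1)-F(x-1,y)\},\\
\Delta_3F&=\tb x\{F(x,y-1)-F(x-1,y)\},&\Delta_6F&=\theta y\{F(x,y-1)-F(x-1,y)\}.
\end{align*}
We use $\Delta_2,\Delta_3$ only when $y\ge1$, and $\Delta_5,\Delta_6$ only when $x\ge1$. Call $F$ \emph{monotone} if it is nondecreasing in $x$ and nonincreasing in $y$. Call a component \emph{off} if it equals $(0,0)$, and \emph{on} otherwise. Define the random weights
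\begin{align*}
w_1&=\pi q\,\#\{\text{III off}\}+\tfrac12\#\{\text{IV off}\},&w_4&=\pi q\,\#\{\text{II off}\}+\tfrac12\#\{\text{IV off}\},\\
w_2&=\pi q\,\#\{\text{III on}\}+\tfrac12\#\{\text{IV on}\},&w_5&=\pi q\,\#\{\text{II on}\}+\tfrac12\#\{\text{IV on}\},\\
w_3&=\pi\,\#\{\text{VI}\}/\tb,&w_6&=q\,\#\{\text{V}\}/\theta .
\end{align*}
The sums $w_1+w_2+w_3$ and $w_4+w_5+w_6$ are not random. Also, $w_2=w_3=0$ when $Y=0$, and $w_5=w_6=0$ when $X=0$.

\begin{lemma}\label{lem:id}
For every $F$,
\[
\lambda\,E\{SF(X,Y)\}=-E\Big\{\sum_{k=1}^6w_k\Delta_kF(X,Y)\Big\}.
\]
In particular, $E\{SF(X,Y)\}\le0$ if $F$ is monotone.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Because $\sum_j(X_jY-Y_jX)=0$, we have $\lambda SF(X,Y)=\sum_jD_j$, where
\[
D_j=E(Y_j)XF(X-1,Y)-E(X_j)YF(X,Y-1)+(X_jY-Y_jX)\{\pi F(X,Y-1)+qF(X-1,Y)\}.
\]
Let $(x,y)$ be the sum of the components other than the $j$th. Averaging over the two values of $(X_j,Y_j)$ gives the following values of $-E(D_j\mid x,y)$:
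\begin{align*}
\text{I}:\quad&0,\\
\text{II}:\quad&\pi q\,y\{F(x,y-1)-F(x,y)\},\\
\text{III}:\quad&\pi q\,x\{F(x,y)-F(x-1,y)\},\\
\text{IV}:\quad&\tfrac14\{(x+1)F(x+1,y)-xF(x-1,y)+yF(x,y-1)-(y+1)F(x,y+1)\},\\
\text{V}:\quad&q\,y\{F(x+1,y-1)-F(x,y)\},\\
\text{VI}:\quad&\pi\,x\{F(x,y)-F(x-1,y+1)\}.
\end{align*}
The expression for type II equals both $\pi q\Delta_4F(x,y)$ and $\pi q\Delta_5F(x+1,y)$. That for type III equals both $\pi q\Delta_1F(x,y)$ and $\pi q\Delta_2F(x,y+1)$. That for type IV equals
\[
\tfrac14(\Delta_1+\Delta_4)F(x,y)+\tfrac14(\Delta_2+\Delta_5)F(x+1,y+1).
\]
Types V and VI give $(q/\theta)\Delta_6F(X,Y)$ and $(\pi/\tb)\Delta_3F(X,Y)$. Summing over $j$ proves the lemma.
\end{proof}

\section{Binomial tails}\label{sec:tails}

To a point $(x,y)$ we attach the quantities
\[
t=x+y,\qquad g=\tb x-\theta y,\qquad\rho=\sqrt{\theta(y+1)},\qquad\gamma=g-\theta=\tb x-\rho^2 .
\]
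With $B\sim\mathrm{Bin}(t,\theta)$, we also write $p=p(x,y)$, $b=P(B=x)$ and $\xi=E(B-x\mid B\ge x)$. Let
\[
L_{x,y}(s)=(1+\tb s)^x(1-\theta s)^y,\qquad U(x,y)=\int_{-1/\tb}^0L_{x,y}(s)\,ds,\qquad V(x,y)=\int_0^{1/\theta}L_{x,y}(s)\,ds.
\]
If $s$ has density proportional to $L_{x,y}$ on $(-1/\tb,1/\theta)$, then $\theta(1+\tb s)\sim\mathrm{Beta}(x+1,y+1)$. Applied to the indices of $L$, our operators give $SL=dL/ds$ and
\begin{align*}
\Delta_1L&=\tb xsL_{x-1,y},&\Delta_2L=\Delta_3L&=\tb xsL_{x-1,y-1},\\
\Delta_4L&=\theta ysL_{x,y-1},&\Delta_5L=\Delta_6L&=\theta ysL_{x-1,y-1}.
\end{align*}
Define the nonnegative functions
\[
\psi_1=\tb x\int_0^{1/\theta}sL_{x-1,y}\,ds,\qquad\psi_2=\theta y\int_0^{1/\theta}sL_{x-1,y-1}\,ds,\qquad\chi_1=-\Delta_1U,\qquad\chi_2=-\Delta_6U .
\]
Whenever $k$ and $i$ appear together, $i=1$ for $k\le3$ and $i=2$ for $k\ge4$. Comparing integrands gives $\Delta_kV\ge\psi_i$ and
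\begin{equation}\label{eq:minus}
\begin{split}
&-\Delta_2U=-\Delta_3U=\chi_1(x,y-1)\le\chi_1(x,y),\\
&-\Delta_4U=\chi_2(x+1,y),\qquad-\Delta_5U=\chi_2(x,y)\ge\chi_2(x+1,y).
\end{split}
\end{equation}

\begin{lemma}\label{lem:mills}
Let $x\ge1$.
\begin{itemize}
\item[(1)] $U(x-1,y)=p/(\tb xb)$ and $V(x-1,y)=(1-p)/(\tb xb)$.
\item[(2)] $1/U(x-1,y)=g+\xi$ and $\xi(\xi+g+1)\le\theta y$. If $\gamma\ge0$, then $g+\xi\le\gamma+\rho$.
\item[(3)] $\chi_1(x,y)=1-\gamma U(x,y)$ and $\chi_2(x,y)=\xi/(g+\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mills}]
(1) This is the usual relation between beta and binomial tails.

(2) The sum $\sum_{j\ge x}(j-\theta t)P(B=j)$ telescopes to $\tb xb$, so $g+\xi=\tb xb/p$. The binomial distribution has an increasing hazard rate, so $P(B\ge x+j\mid B\ge x)\le(1-b/p)^j$ and $\xi+1\le p/b$. Hence $(g+\xi)(\xi+1)\le\tb x=g+\theta y$, which is the first inequality. If $\gamma\ge0$, then $g+1\ge2\theta$, and so $(\theta+\xi)^2\le\theta^2+\theta y\le\rho^2$.

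(3) Integrating $SL=dL/ds$ gives $SU=1$ for $x\ge1$. Therefore $\chi_2=1-gU(x-1,y)$. Next, $L_{x-1,y}=\theta L_{x,y}+\tb L_{x-1,y+1}$ and $SU(x,y+1)=1$ give $xU(x-1,y)=1+\theta(t+1)U(x,y)$. This is the formula for $\chi_1$.
\end{proof}

Call $(x,y)$ \emph{significant} if $p(x,y)\le0.025$. The next lemma is a one-sided bound corresponding to the square root approximation of \citet{FT}.

\begin{lemma}\label{lem:quant}
At a significant point, $\gamma\ge1.6\rho+0.64$ and $\xi\le\rho/2$. If also $x\ge2$, then $g-1\ge\max(0.37,\,0.8\rho)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:quant}]
Put $\delta=(\tb x)^{1/2}-\rho$, so that $\gamma=2\delta\rho+\delta^2$. Suppose first that $\delta\ge0.8$. Then $\gamma\ge1.6\rho+0.64$, and $\xi(\xi+1.6\rho)\le\rho^2$ forces $\xi\le\rho/2$. If $x\ge2$, then $\theta\le\rho^2$ also gives $\gamma\ge2-3\rho^2$. Considering $\rho\ge0.457$ and $\rho<0.457$ separately yields $\gamma\ge1.37$. Thus $g-1\ge\max(0.37,\,1.6\rho-0.36)\ge0.8\rho$.

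It remains to show that $\delta\ge0.8$ at a significant point. If $x=1$, then $\tb^{\,y+1}\ge0.975$. Hence $\theta\le0.025$, $\rho^2\le0.0254$ and $\delta>0.82$.

Now let $x\ge2$. As $\theta$ increases, $\delta$ decreases and $p$ increases. We therefore choose $\theta$ with $\delta=0.8$ and show that $p>0.025$. Put $y'=y+1$, $t'=x+y'$ and
\[
I=x\log\frac{x}{t'\theta}+y'\log\frac{y'}{t'\tb}.
\]
By Lemma~\ref{lem:mills}, $p=\theta^x\tb^{\,y'}\Gamma(t')/\{\Gamma(x)\Gamma(y')(g+\xi)\}$ and $g+\xi\le2.6\rho+0.64$. Stirling's formula states that $\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\mu}$ with $0<\mu<1/(12a)$, where here only $\pi=3.14\ldots$ Hence
\[
p\ge0.3989\,\exp\Big(-I-\frac1{12}-\frac1{12x}\Big)\frac{\sqrt{xy'/t'}}{2.6\rho+0.64}.
\]
Regard $I$ and $\delta$ as functions of $\theta$. Both vanish at $\theta=x/t'$, and for $\delta\ge0$,
\[
\frac{dI}{d\delta}=2\delta\Big\{2+\frac{(1-2\theta)\delta}{\rho+\theta\delta}\Big\}\le2\delta\Big(2+\frac{\delta}{\sqrt x-\delta}\Big),
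\]
because $\rho+\theta\delta=(\tb x)^{1/2}-\tb\delta\ge\tb(\sqrt x-\delta)$. Integrating from $0$ to $0.8$ gives
\[
I\le I_x=0.64-1.6\sqrt x-2x\log(1-0.8/\sqrt x),
\]
and $I_x$ decreases in $x$ because the integrand does. Finally, $\rho^2t'/(xy')=1-\gamma/x\le1-1.37/x$ and $t'/(xy')\le1+1/x$. Therefore
\[
p\ge\frac{0.3989\,\exp\{-I_x-1/12-1/(12x)\}}{2.6\sqrt{1-1.37/x}+0.64\sqrt{1+1/x}}.
\]
For $x=2,3,4,5$, the right side exceeds $0.027$. For $x\ge6$, the numerator is at least $0.0835$ and the denominator is at most $3.292$, so $p>0.0253$.
\end{proof}

\section{Two monotone functions}\label{sec:aux}

Let $\eta=s/(1+\tb s)$ and $\omega(s)=\int_0^su/(1+\tb u)\,du$, so that $\omega\ge s\eta/2$ for $s\ge0$. Define
\begin{align*}
H_1(x,y)&=\frac{\tb x}{2}\int_0^{1/\theta}s^2L_{x-1,y}\,ds,&C_1(y)&=\frac1{6\sqrt{\theta(y+1)}},\\
H_2(x,y)&=\int_0^{1/\theta}(s+\tb x\omega)L_{x-1,y}\,ds,&C_2(y)&=\frac1{6\sqrt{1+\theta(y+1)}},
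\end{align*}
and
\[
G_i(x,y)=\min\{\eps H_i(x,y),\,C_i(y)\}\qquad(i=1,2).
\]
Both $G_i$ are nonnegative and monotone. For $y\ge1$, integration by parts gives
\begin{equation}\label{eq:SH}
SH_i=-\psi_i .
\end{equation}
For $i=1$, use $SH_1=(\tb x/2)\int_0^{1/\theta}s^2L'_{x-1,y}\,ds$. For $i=2$, use $H_2(x-1,y)=\theta y\int_0^{1/\theta}\omega L_{x-1,y-1}\,ds$.

\begin{lemma}\label{lem:cap}
Let $(x,y)$ be significant with $x\ge2$. For $i=1,2$,
\[
\text{(1)}\quad\chi_i(x,y)\le\gamma\,C_i(y),\qquad\qquad\text{(2)}\quad p(x,y)H_i(x-1,y)\ge C_i(y).
\]
For $i=2$, part (2) also holds at significant points with $x=1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
(1) Let $\xi'$ be the value of $\xi$ at $(x+1,y)$. By Lemma~\ref{lem:mills}, $\chi_1=(1+\xi')/(\gamma+1+\xi')$ and $\xi'(\xi'+\gamma+2)\le\rho^2$. The number $a=\rho^2/(2\rho+2)$ is at least $(\rho-1)/2$, so $a+\gamma+2\ge2\rho+2$, and hence $\xi'\le a$. The claim for $i=1$ is $(1+\xi')(6\rho-\gamma)\le\gamma^2$. It follows from Lemma~\ref{lem:quant} and
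\[
(2\rho+2)(1.6\rho+0.64)^2-(\rho^2+2\rho+2)(4.4\rho-0.64)=0.72\rho^3+(1.056\rho^2-2.6048\rho+2.0992)>0 .
\]
For $i=2$, we have $\chi_2\le\xi/(\gamma+\xi)$, so it suffices that $\xi(6+6\rho-\gamma)\le\gamma^2$. This follows from $\xi\le\rho/2$ and
\[
(1.6\rho+0.64)^2-\tfrac12\rho(5.36+4.4\rho)=0.36\rho^2-0.632\rho+0.4096>0 .
\]
Both quadratics on the right sides have negative discriminants.

(2) Let $s$ have density proportional to $L_{x-1,y}$. By Lemma~\ref{lem:mills}, for any integrable function $h$,
\[
p\int_0^{1/\theta}hL_{x-1,y}\,ds=E\{h(s);s>0\}/(g+\xi).
\]
Beta moments give $Es=\gamma/(\rho^2+\theta\gamma)$ and $E\eta=(g-1)/\{\tb(x-1)\}$.

For $i=1$, Jensen's inequality for the convex function $s_+^2/(1+\tb s)$ gives $pH_1(x-1,y)\ge Q/(2\rho)$, where
\[
Q=\frac{x-1}{x}\,\frac{\rho\gamma^2}{(\gamma+\rho)(\rho^2+\theta\gamma)}.
\]
We need $Q\ge1/3$. Put $z=\gamma/\rho\ge1.6+0.64/\rho$. If $\rho\le0.64$, then $z\ge2.6$, and $\theta\le\rho^2$ gives
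\[
Q\ge\frac{z^2}{2(z+1)(1+z\rho)}>0.35 .
\]
If $\rho>0.64$, then $\gamma\ge1$. Since $\rho^2+\gamma=\tb x$, this gives $\rho^2+\theta\gamma=\tb(x-\gamma)\le(\rho^2+\gamma)(x-1)/x$. Hence
\[
Q\ge\frac{\rho z^2}{(z+1)(z+\rho)},
\]
which increases in $\rho$ and $z$. It exceeds $0.34$ when $0.64<\rho\le1$, where $z\ge2.24$. It exceeds $0.37$ when $\rho>1$, where $z\ge1.6$.

For $i=2$, put $d=g-1\ge0.8\rho$, so that $\tb(x-1)=\rho^2+d$. Using $\omega\ge s\eta/2$, Jensen's inequality and $g+\xi\le\frac43(g+1)$, we obtain
\[
pH_2(x-1,y)\ge\frac{E\{\eta_++\tb(x-1)\eta_+^2/2\}}{g+\xi}\ge\frac{d(g+1)}{2(\rho^2+d)(g+\xi)}\ge\frac{3}{8(1+1.25\rho)}\ge C_2(y).
\]
Finally, let $x=1$. Restricting the integral to $s\ge1$ gives $H_2(0,y)\ge\tb^{\,y+1}/(2\rho^2)$. Also $p\ge\rho^2\tb^{\,y+1}$. The product is at least $0.975^2/2>C_2(y)$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $y\ge1$, and if $i=1$ let $x\ge1$. Put
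\[
\beta_i=\min\{\eps,\ C_i(y-1)/H_i(x,y-1)\},\qquad c_i=\beta_i\psi_i(x,y).
\]
Then $SG_i(x,y)\ge-c_i$. Moreover,
\[
c_1\le\frac{\sqrt{\theta y}}{6}\min\Big(1,\frac2g\Big)\quad\text{if }g>0,\qquad\qquad c_2\le\frac{\sqrt{\theta y}}{3(g+1)}\quad\text{if }g>-1 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
The quantity $\theta(y+1)H_i(x,y)$ is the mean of a nondecreasing function under the density $\theta(y+1)(1-\theta s)^y$ on $(0,1/\theta)$. It therefore decreases in $y$, whereas $(y+1)C_i(y)$ increases. So $H_i/C_i$ is monotone. It follows that $G_i(x-1,y)\ge\beta_iH_i(x-1,y)$ when $x\ge1$, while $G_i(x,y-1)=\beta_iH_i(x,y-1)$. Now \eqref{eq:SH} gives $SG_i\ge-c_i$.

For the remaining bounds, note that $c_i\le\psi_i/\{6\sqrt{\theta y}\,H_i(x,y-1)\}$, and that $\psi_i/H_i(x,y-1)\le\theta y$ by \eqref{eq:SH}. This settles $i=1$ with $g\le2$, and $i=2$ with $g\le1$. In the other cases $x\ge2$. Let $s$ have density proportional to $L_{x-1,y-1}$, so that $Es=g/(\theta\tb t)$ and $E\eta=(g-\tb)/\{\tb(x-1)\}$. Since $Es_+^2\ge Es_+\,Es$,
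\[
\frac{\psi_1}{H_1(x,y-1)}=2\Big(\frac{Es_+}{Es_+^2}-\theta\Big)\le2\Big(\frac{\theta\tb t}{g}-\theta\Big)=\frac{2\theta y}{g}.
\]
Since $s_+$ and $\eta_+$ are nondecreasing in $s$, we have $E(\omega;s>0)\ge Es_+\,E\eta/2$. Hence
\[
\frac{\psi_2}{H_2(x,y-1)}\le\frac{\theta y}{1+\tb xE\eta/2}\le\frac{2\theta y}{g+1}.\qedhere
\]
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

Let $[a]$ denote $a$ truncated to the interval $[0,1]$, and define
\[
f=\min\{\eps V,\,(1-\eps)U\},\qquad\phi(x,y)=\Big[\frac{\eps-(p-b)}{b}\Big].
\]
Thus $\phi$ is the randomized binomial test of size $\eps$, and $\phi=1$ on $R$. By Lemma~\ref{lem:mills}(1), the minimum defining $f(x,y)$ switches from its first term to its second at $\eps=p(x+1,y)$. The same lemma gives
\begin{align*}
\tb xf(x-1,y)&=\min\{\eps(1-p),\,(1-\eps)p\}/b,\\
\theta yf(x,y-1)&=\min\{\eps(1-p+b),\,(1-\eps)(p-b)\}/b,
\end{align*}
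and both formulas remain true when $x=0$ or $y=0$. Subtracting them yields
\begin{equation}\label{eq:stein}
Sf=\phi-\eps .
\end{equation}

Fix $(x,y)$, and regard $\Delta_kf$ as a function of $\eps$. It involves two values of $f$. It equals $\eps\Delta_kV$ below both switching points, equals $(1-\eps)\Delta_kU$ above both, and is affine between them. The possible switching points are
\[
p(x+1,y-1)=p-b,\quad p(x+1,y)=p-b+\theta b,\quad p(x,y-1)=p-b+\frac ytb,\quad p(x,y)=p.
\]
Hence the fraction of the affine segment of $\Delta_kf$ that lies below $\eps$ is
\[
r_1=\Big[\frac{\phi-\theta}{\tb}\Big],\quad r_2=\Big[\frac{\phi}{y/t}\Big],\quad r_4=\Big[\frac\phi\theta\Big],\quad r_5=\Big[\frac{\phi-y/t}{x/t}\Big],\quad r_3=r_6=\phi .
\]
Put $\kappa_1=1$ if $\theta\le1/2$ and $\kappa_1=2/3$ if $\theta>1/2$. Put $\kappa_2=1/2$.

\begin{lemma}\label{lem:point}
Wherever $\Delta_k$ is defined, $\Delta_kf+SG_i\ge0$ on $R$, and $\Delta_kf+SG_i\ge-\kappa_ir_k$ off $R$.
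\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:point}]
On $R$, we have $\Delta_kf=(1-\eps)\Delta_kU\ge-\chi_i(x,y)$ by \eqref{eq:minus}. Lemma~\ref{lem:cap}(2) gives $G_i(x-1,y)=C_i(y)$. Since $yC_i(y-1)\le(y+1)C_i(y)$, it follows that $SG_i\ge\gamma C_i(y)$. Lemma~\ref{lem:cap}(1) proves the first claim.

Now let $(x,y)\notin R$. If $i=1$ and $x=0$, or if $i=2$ and $y=0$, then $\Delta_kf=0$ and $SG_i\ge0$. In all other cases $SG_i\ge-c_i$, where $c_i$ is given by Lemma~\ref{lem:cost}, and we set $c_1=0$ when $y=0$.

If $r_k=0$, then $\Delta_kf=\eps\Delta_kV\ge\eps\psi_i\ge c_i$, which suffices. Suppose that $r_k>0$. If $y\ge1$, then $(x+1,y-1)$ is significant, and Lemma~\ref{lem:cap}(2) gives $\beta_i\le p(x+1,y-1)$. So $\Delta_kf$ is at least $c_i$ at the lower end of its affine segment, as it is when $y=0$. At and above the upper end it is at least $\Delta_kU$. Consequently
\[
\Delta_kf+SG_i\ge(1-r_k)c_i+r_k\Delta_kU-c_i=-r_k(c_i-\Delta_kU).
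\]
It remains to show that $c_i-\Delta_kU\le\kappa_i$.

\emph{The case $i=1$.} Let $y'=y$ if $k=1$, and $y'=y-1$ if $k=2,3$. Because $r_k>0$, the point $(x+1,y')$ is significant. Let $g,\rho,\xi$ refer to this point, and put $d=g-1$. Then $\tb x-\theta y\ge d>0$ and $\theta y\le\rho^2$. Lemmas~\ref{lem:mills} and \ref{lem:cost} give
\[
-\Delta_kU=\chi_1(x,y')=1-\frac{d}{d+1+\xi},\qquad c_1\le\frac\rho6\min\Big(1,\frac2d\Big).
\]
By Lemma~\ref{lem:quant}, $\rho\le5d/4$ and $\xi\le5d/8$. Hence
\[
1-(c_1-\Delta_kU)\ge\frac{d}{1+13d/8}-\frac5{24}\min(d,2)\ge0 .
\]
If $\theta>1/2$, then $\rho>0.707$ and $d\ge1.6\rho+0.14\ge1.27$. In this case
\[
1-(c_1-\Delta_kU)\ge\frac{d}{1+21d/16}-\frac5{48}\min(d,2).
\]
The right side is concave on $[1.27,2]$, exceeds $0.34$ at both ends, and increases for $d\ge2$. It is therefore at least $1/3$.

\emph{The case $i=2$.} Apply Lemma~\ref{lem:quant} at the significant point $(x+1,y-1)$. With $\rho^2=\theta y$ and $d=\tb x-\theta y$, it gives $d+1\ge1.6\rho+0.64$. So $c_2\le5/24$ by Lemma~\ref{lem:cost}.

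If $x\ge1$, then also $d\ge0.37$, and hence
\[
0.4d\,(1.4d+1)\ge\{(d+0.36)/1.6\}^2\ge\theta y .
\]
By Lemma~\ref{lem:mills}(2), the value of $\xi$ at $(x,y)$ is then at most $0.4d$. Thus $-\Delta_kU\le\chi_2(x,y)\le2/7$. If $x=0$, then $k=4$ and $\theta y\le0.0254$, and Lemma~\ref{lem:mills} gives $-\Delta_4U=\chi_2(1,y)\le\theta y/(\tb-\theta y)<2/7$. Finally, $5/24+2/7<1/2$.
\end{proof}

Define
\[
W=\kappa_1(w_1r_1+w_2r_2+w_3r_3)+\kappa_2(w_4r_4+w_5r_5+w_6r_6),
\]
where the $r_k$ are evaluated at $(X,Y)$.

\begin{lemma}\label{lem:budget}
Under a paired design or simple randomization, $W\le\lambda\phi(X,Y)$ for every assignment.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
Write $\kappa=\kappa_1$ and $(x,y)=(X,Y)$. We may assume that $\phi>0$. We have $r_1\le\phi$ and $r_4\le\phi/\theta$. Also $w_2\le cy$ and $w_5\le cx$, where $c=\pi q$ under simple randomization and $c=1/2$ under a paired design. This implies
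\begin{equation}\label{eq:pair}
\kappa w_2r_2+\tfrac12w_5r_5\le\kappa(w_2+cx)\phi .
\end{equation}
Indeed, the left side is piecewise linear in $\phi$, and the inequality holds at $\phi=0$, $y/t$ and $1$.

Under simple randomization, $w_3=w_6=0$, $w_1+w_2\le\pi qN_{+1}$ and $w_4\le\pi q(N_{1+}-x)$. Therefore
\[
W/\phi\le\pi q\{N_{+1}+x+(N_{1+}-x)/\theta\}\le\pi\lambda_0+q\lambda\le\lambda .
\]

Under a paired design, we apply \eqref{eq:pair} and distribute the resulting bound for $W/\phi$ over the components. The term $\kappa x/2$ is shared equally by the components with $X_j=1$. Table~\ref{tab:charges} lists the charges. The entry for type IV off follows by evaluating $(\kappa r_1/2+r_4/4)/\phi$ at $\phi=\theta$ and $\phi=1$.

\begin{table}[ht]
\centering
\caption{Upper bounds for the charge to one component.}\label{tab:charges}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
I, or II on & II off & III & IV on & IV off & V & VI\\
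\hline
\rule[-8pt]{0pt}{22pt}$\frac\kappa2$ & $\frac1{8\theta}$ & $\frac\kappa4$ & $\kappa$ & $\max\big(\frac1{4\theta},\frac\kappa2+\frac14\big)$ & $\frac\kappa2+\frac1{4\theta}$ & $\frac{\kappa}{2\tb}$\\
\hline
\end{tabular}
\end{table}

Put $A_1=(1-\kappa/2)/\theta$ and $A_0=\kappa/(2\tb)$. The choice of $\kappa$ gives
\[
A_1\ge\max\Big(\kappa,\frac1{2\theta}\Big),\qquad\frac{A_1+A_0}{2}\ge\frac{\kappa}{4\theta\tb}\ge\kappa\ge\frac\kappa2+\frac14 .
\]
So the charge to component $j$ is at most $A_1E(X_j)+A_0E(Y_j)$. These bounds sum to $A_1\lambda_1+A_0\lambda_0=\lambda$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:unequal}}]
The following argument applies both to simple randomization and to paired designs. By Lemma~\ref{lem:id}, $E(SG_i)\le0$. Since $w_1+w_2+w_3$ and $w_4+w_5+w_6$ are not random, \eqref{eq:stein} and Lemmas~\ref{lem:id} and \ref{lem:point} give
\[
\lambda(\eps-E\phi)=E\sum_kw_k\Delta_kf\ge E\sum_kw_k(\Delta_kf+SG_i)\ge-E\{W;(X,Y)\notin R\}.
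\]
Because $\phi=1$ on $R$, this can be rewritten as
\begin{equation}\label{eq:final}
P\{(X,Y)\in R\}+E\{\phi-W/\lambda;\,(X,Y)\notin R\}\le\eps .
\end{equation}
The integrand in the second term is nonnegative by Lemma~\ref{lem:budget}. Hence $P\{(X,Y)\in R\}\le\eps$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:equal}}]
In view of \eqref{eq:final}, it suffices to show that its second term is at least $P\{X=1,\ p(1,Y)\le\eps\}$. Assume that this probability is positive, and let $y_0$ be the largest $y$ with $p(1,y)\le\eps$. Then $\theta\le0.025$ and $\theta(y_0+1)\le0.0254$.

At the point $(1,y_0+1)$, the inequality $\eps\ge p(1,y_0)$ gives $\phi\ge y/t\ge1/2$. So $r_4\le2\phi$, which improves the charges in Table~\ref{tab:charges}. Every component of type I, II or IV is now charged at most $1=2E(X_j)$. Using the table for the other types, we obtain
\[
\frac W\phi\le\frac{\lambda_0}{2\tb}+\lambda_1\Big(2+\frac1{4\theta}\Big)=\lambda\Big(\frac34+2\theta\Big)\le0.8\lambda .
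\]
Thus the second term of \eqref{eq:final} is at least $P(X=1,\ Y=y_0+1)/10$.

Let $M$ be the number of components of type III. Because $Y\le y_0$ is possible, there are at most $y_0$ components of type VI. Types I and IV contribute at most $\lambda_1$ to $\lambda_0$. Since $\lambda_1\ge1/2$,
\[
M\ge2(\lambda_0-\lambda_1-y_0)\ge(1-2\theta)/\theta-2y_0\ge34(y_0+1).
\]
Condition on all components that are not of type III. Then $X$ is fixed, and $Y$ is a nonnegative constant plus a $\mathrm{Bin}(M,1/2)$ variable. The successive probabilities of this binomial variable have ratio at least $33$ up to the value $y_0+1$. Therefore
\[
P(X=1,\ Y\le y_0)\le P(X=1,\ Y=y_0+1)/32 .
\]
This proves $P\{p(X,Y)\le\eps\}\le\eps$ for every paired design. Averaging over the division of the units completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:cre}}]
Keep $\theta$ and $R$ fixed at their values for $\pi=m/n$. Let $h(j)$ be the probability that $(X,Y)\in R$ when a simple random sample of $j$ units is treated. Moving a unit to treatment cannot decrease $X$ or increase $Y$, and the indicator of $R$ is monotone. So $h$ is nondecreasing. Theorem~\ref{thm:unequal} was proved by showing that $Eh(J)\le\eps$ for $J\sim\mathrm{Bin}(n,m/n)$. An integer mean of a binomial distribution is also its median \citep{KB}, so $P(J\ge m)\ge1/2$. Hence $h(m)\le2\eps=\alpha$.
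\end{proof}

\end{document}
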